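\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\op}{\mathsf{open}}

\title{The Exchange Rate between Policy Switches and Batches\\ in Sequential Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the Eluder-Condition (EC) class, Xiong, Wang and Yang obtain $\widetilde O(\sqrt K)$ regret with $O(dH\log K)$ policy switches, but need about $\sqrt K$ batches when the batches are fixed in advance. We ask how many batches a policy switch is worth. First, we show that any single-agent algorithm with $S$ switches can be run on a fixed grid of $O(S\log^2K)$ batches, with at most ten times its expected regret. Then, for every budget of switches and batches, we determine the exact exponent of $K$ in the best possible conversion. The $L$-th rate becomes attainable at $S(L-1)+1$ adaptively sized batches, and at $L+(S-1)\binom L2$ fixed batches. Finally, we determine the adaptivity that the EC class requires for $\widetilde O(\sqrt K)$ regret: $\Theta(dH\log K)$ switches, $\Theta(dH\log K\log\log K)$ adaptive batches, or $\Theta(dH\log K(\log\log K)^2)$ fixed batches. The lower bounds hold with a fixed initial state and allow arbitrary randomized policies.
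\end{abstract}

\section{Introduction}

A learner that may deploy only a few policies must decide when to replace them. With \emph{rare policy switches}, it watches every episode and can replace its policy at any moment. With \emph{adaptive batches}, it announces how long each policy will run when it deploys it. With a \emph{fixed grid}, all deployment dates are set before the first episode.

Xiong, Wang and Yang \cite{XWY} study all three constraints on the Eluder-Condition (EC) class. This class contains MDPs of low $D_\Delta$-type Bellman eluder dimension, linear mixture MDPs and several other models. Over $K$ episodes of length $H$, they reach $\widetilde O(\sqrt K)$ regret with $O(dH\log K)$ switches or $O(dH\log^2K)$ adaptive batches, where $d$ is the EC parameter. On a fixed grid of $B$ batches, their regret has an extra term of order $K/B$. Fixing the dates thus appears to be exponentially expensive. In multi-armed bandits, by contrast, fixed and adaptive grids give the same rates \cite{GHRZ}. This leads to the following question:

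\begin{center}
\textbf{If a problem can be learned with $S$ policy switches, how many batches does it need?}
\end{center}

We answer this question for single-agent problems. The gap is not exponential, but the three constraints are all different. A new policy may be poor, so it has to be tried on a ladder of increasingly long batches. If the ladder has $L$ rungs, a switch costs about $L$ adaptive batches. A fixed grid also does not know when the switches will come, and must leave room for them at each of $L$ time scales. A switch then costs about $L^2/2$ batches. We prove that both counts are attainable and that no learner can beat them in general.

\begin{table}[h]\centering\small
\caption{Adaptivity for $\widetilde O(\sqrt K)$ regret on single-agent $\ell_2$-type EC classes.}
\begin{tabular}{lcc}
\toprule
Constraint & Xiong, Wang and Yang \cite{XWY} & Theorem \ref{thm:ec}\\
\midrule
Policy switches & $O(dH\log K)$ & $\Omega(dH\log K)$\\
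Adaptive batches & $O(dH\log^2K)$ & $\Theta(dH\log K\cdot\log\log K)$\\
Fixed batches & about $\sqrt K$ & $\Theta(dH\log K\cdot(\log\log K)^2)$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.

\begin{itemize}
\item We give a black-box conversion from rare switches to a fixed grid (Theorem \ref{thm:sweep}). With $O(S\log^2K)$ batches it preserves expected regret up to an absolute constant on every instance. If the regret bound comes from a bound on squared suboptimality gaps, $O(S(\log\log K)^2)$ batches suffice to preserve it.
\item We determine the exponent of $K$ in the optimal conversion for every $S$ and $B$, for both kinds of grid (Theorem \ref{thm:exact}).
\item We prove matching bounds for the EC class under all three constraints (Theorem \ref{thm:ec}). For fixed grids, this improves the dependence on $K$ exponentially.
\end{itemize}

\noindent\textbf{Related Works.} Appendix \ref{app:related} discusses earlier results and credits the ideas that we borrow.

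\section{Preliminaries}

\paragraph{Episodic MDP}
As in \cite{XWY}, an episode has $H$ steps, starts from a fixed state $s_1$, and has total reward in $[0,1]$. Write $V^\pi$ for the value of a policy, $V^*$ for the optimal value, and $\Delta(\pi)=V^*-V^\pi$ for the gap. Our conversions use only the fact that the law of a trajectory, given the past, is determined by the policy. They therefore also apply to POMDPs and to i.i.d.\ initial states. Throughout, $K\ge4$.

\paragraph{Learning Goal}
Let $\pi^k$ be the policy in episode $k$. For $p\in\{1,2\}$ define
\[
R_p=\Big(\sum_{k=1}^K\Delta(\pi^k)^p\Big)^{1/p}.
\]
The regret is $R=R_1$, and $R\le\sqrt K\,R_2$. A superscript indicates the learner. All our guarantees concern expected regret.

\paragraph{Adaptivity Constraints}
An \emph{$S$-switch learner} has $\pi^{k+1}\ne\pi^k$ for at most $S$ indices $k$. Its \emph{epochs} are the maximal intervals on which its policy is constant.

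A learner with $B$ batches divides the episodes into at most $B$ intervals. It chooses the policy for each interval using only data from earlier intervals. With \emph{adaptive batches} ($\ad$), the length of each interval is chosen at its start. With a \emph{fixed grid} ($\fix$), all lengths are deterministic.

Our algorithms play one policy per batch, and that policy is always one proposed by the base algorithm. Our lower bounds allow randomized policies that depend on the history within an episode. They even allow a batched learner to commit to a different policy for each episode of a batch.

\section{Eluder-Condition Class}

We recall the $\ell_2$-type EC class of \cite{XWY}, together with the decomposable losses of \cite{CLYGJ}. There are hypothesis classes $\cF\subseteq\cG$. Each $f\in\cF$ has a policy $\pi_f$ and a predicted value $V_f$, and some $f^*\in\cF$ has $V_{f^*}=V^*$. Write $\eta=(s_h,a_h)$ and $\zeta=s_{h+1}$. The learner knows a vector-valued loss $\ell_{h,f'}(\zeta,\eta,f,g)$, defined for $f',f\in\cF$ and $g\in\cG$, whose Euclidean norm is at most a constant $C_\ell\ge1$. Put
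\[
e_h(f;f',\eta)=\big\|\E_\zeta[\ell_{h,f'}(\zeta,\eta,f,f)\mid\eta]\big\|.
\]

\begin{definition}[EC class]\label{def:ec}
The problem is an EC class with parameters $d,\kappa\ge1$ if the following hold.
\begin{enumerate}
\item[(i)] (Eluder condition) Let $h\in[H]$, $k\le K$ and $\beta\ge C_\ell^2$. If a sequence $(f^t,\eta^t)_{t\le k}$ satisfies $\sum_{t<t'}e_h(f^{t'};f^t,\eta^t)^2\le\beta$ for all $t'\le k$, then
\[
\sum_{t\le k}e_h(f^t;f^t,\eta^t)^2\le d\beta\log(2k).
\]
\item[(ii)] (Dominance) $V_f-V^{\pi_f}\le\kappa\sum_h\E_{\pi_f}[e_h(f;f,\eta_h)]$ for all $f\in\cF$.
\item[(iii)] (Decomposability) There is a map $\cT:\cF\to\cG$ with $\cT f^*=f^*$ such that
\[
\ell_{h,f'}(\zeta,\eta,f,g)-\E_\zeta[\ell_{h,f'}(\zeta,\eta,f,g)\mid\eta]=\ell_{h,f'}(\zeta,\eta,f,\cT f).
\]
\end{enumerate}
\end{definition}

Let $\mathcal N$ be the $1/K$-covering number of the losses, indexed by $(f,g)$, in the supremum norm over $(h,f',\zeta,\eta)$. The confidence radius is $\beta_K=c_0C_\ell^2\log(HK\mathcal N)$, where $c_0$ is a large absolute constant.

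We use the rare-switch algorithm of \cite{XWY} through the next lemma. The switching bound is theirs, and the same argument also controls $R_2$. Appendix \ref{app:base} gives the proof.

\begin{lemma}\label{lem:base}
Every EC class has a learner $\A$ with at most $\lceil8dH\log(2K)\rceil$ switches and
\[
\E R_2^{\A}=O\big(\kappa H\sqrt{d\beta_K\log K}\big).
\]
\end{lemma}

\section{From Rare Policy Switches to Batch Learning}

Let $\A$ be an $S$-switch learner. Suppose that we have played its current policy for a batch. To \emph{feed} the batch to $\A$ means to pass it the trajectories one at a time, until the batch is exhausted or $\A$ switches. Any remaining trajectories are \emph{discarded}. Batch lengths come from the ladder
\begin{equation}\label{eq:ladder}
m_0=1,\qquad m_{j+1}=\big\lceil\lambda\,m_j^{1/p}\big\rceil .
\end{equation}

\noindent\textbf{A Grid That Repeats the Ladder.}
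A \emph{sweep of height $q$} consists of $q$ batches of lengths $m_1,\dots,m_q$. It is \emph{broken} if $\A$ switches during it, and \emph{complete} otherwise. After a switch, the remaining batches of the sweep may be too long for an untested policy. Algorithm \ref{alg} fills them with a policy that completed a sweep in the previous phase.

\begin{algorithm}[h]
\caption{Sweep conversion (stopped after $K$ episodes)}\label{alg}
\begin{algorithmic}[1]
\FOR{phase $q=1,\dots,L$}
\STATE If $q\ge2$, let $\pi^{\rm fill}$ be the policy of a uniformly random complete sweep of phase $q-1$.
\FOR{each of $2S$ sweeps}
\FOR{$j=1,\dots,q$}
\IF{$\A$ has not switched during this sweep}
\STATE Play the current policy of $\A$ for $m_j$ episodes and feed the batch to $\A$.
\ELSE
\STATE Play $\pi^{\rm fill}$ for $m_j$ episodes and ignore the data.
\ENDIF
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

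\begin{theorem}\label{thm:sweep}
Let $1\le S<K$, $p\in\{1,2\}$ and $\lambda\ge2(K/S)^{1-1/p}$. Let $L$ be the first index with $m_L\ge K/S$. For any $S$-switch learner $\A$, Algorithm \ref{alg} uses at most $SL(L+1)$ fixed batches and satisfies, in every environment,
\[
\E R\le5\lambda S^{1-1/p}\;\E R_p^{\A}.
\]
The same bound is attained with at most $3SL$ adaptive batches. In particular:
\begin{enumerate}
\item[(a)] $p=1$ and $\lambda=2$ give $L\le\lceil\log_2K\rceil$ and $\E R\le10\,\E R^{\A}$;
\item[(b)] $p=2$ and $\lambda=2\sqrt{K/S}$ give $L\le\lceil\log_2\log_2K\rceil$ and $\E R\le10\sqrt K\,\E R_2^{\A}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sweep}. If the switching bound of $\A$ holds only with probability $1-1/K$, we first freeze its policy after $S$ switches. This adds at most $1$ to $\E[(R_p^{\A})^p]$.

\paragraph{Comparison with Previous Algorithms}
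On a uniform grid, discarding data after each switch costs an additive $SK/B$ in regret \cite{BXJW}. Theorem \ref{thm:sweep} has no additive term, so it also preserves sharper guarantees than those available for the whole EC class. For example, MQL-UCB \cite{ZHG} uses $\widetilde O(\dim(\cF)H)$ switches under its completeness assumptions, and its regret is nearly minimax optimal for linear MDPs. With a fixed initial state, part (a) gives the same order of expected regret on a fixed grid of $\widetilde O(\dim(\cF)H)$ batches.

\section{The Exact Exchange Rate}

We now allow any budget of batches, including a constant one. Define
\[
B_{\ad}(S,L)=S(L-1)+1,\qquad B_{\fix}(S,L)=L+(S-1)\binom L2,
\]
and
\[
\alpha_1(L)=\frac1L,\qquad\alpha_2(L)=\frac1{2-2^{1-L}}.
\]
For $S\ge2$, the number $B_{\fix}(S,L)$ is the $L$-th $(S+1)$-gonal number. Two switches give the triangular numbers and three give the squares.

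\begin{theorem}\label{thm:exact}
Let $p\in\{1,2\}$, $\star\in\{\ad,\fix\}$ and $1\le S,L\le K$.
\begin{enumerate}
\item[(a)] Every $S$-switch learner $\A$ can be converted into a $\star$-learner with $B_\star(S,L)$ batches such that, in every environment,
\[
\E R\le3B_\star(S,L)\,K^{\alpha_p(L)}\;\E R_p^{\A}.
\]
\item[(b)] There is a finite family of MDPs with $H=2$, and an $S$-switch learner with $\E R_p^{\A}\le7S^{1/p}$ on every member, with the following property. Every $\star$-learner with fewer than $B_\star(S,L+1)$ batches has, on some member,
\[
\E R\ge\frac{c\,K^{\alpha_p(L)}}{(SL)^3\sqrt{\log K}},
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Thus the optimal exponent is $\alpha_p(L)$ precisely when $B_\star(S,L)\le B<B_\star(S,L+1)$. Part (b) applies to all learners, including those that know the family and make no use of $\A$.

For example, take $p=S=L=2$. On the family in (b), two switches give regret $O(\sqrt K)$, and five adaptive batches give $O(K^{4/7})$. Every learner with five fixed batches has worst-case regret $\widetilde\Omega(K^{2/3})$.

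Here is the idea of the lower bound; the proofs are in Appendices \ref{app:exact} and \ref{app:lower}. The environment is a lock with $S$ symbols. A guess whose first mistake is at position $i$ loses $\Delta_i$ and returns a weak hint about the $i$-th symbol. About $\Delta_i^{-p}$ hints are needed to read that symbol. The learner cannot start with a long batch, because $\Delta_i$ may be large. So each symbol forces a new climb of the ladder. Against a fixed grid, we also choose the scale of the gaps. This controls when the first symbol is read, and hence where in the grid the other $S-1$ climbs have to fit.

\section{Adaptivity Complexity of the EC Class}

\begin{theorem}\label{thm:ec}
\leavevmode
\begin{enumerate}
\item[(a)] On every EC class, expected regret $O(\kappa H\sqrt{d\beta_KK\log K})$ is attainable with
\[
O(dH\log K\cdot\log\log K)\ \text{adaptive batches, or}\quad O\big(dH\log K\cdot(\log\log K)^2\big)\ \text{fixed batches.}
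\]
\item[(b)] Let $K$ exceed an absolute constant, and let $d\ge1$ and $H\ge2$ be at most $e^{\sqrt{\log K}}$. There is a finite class of MDPs $\cF=\cG=\cF_1\times\dots\times\cF_H$ and a loss for which every member is an EC class with parameter $d$, $\kappa=1$, $C_\ell=2$ and $\log\mathcal N=O(dH\log^2K)$. Any learner with
\[
\E R\le\sqrt K\,e^{(\log K)^{2/3}}\quad\text{on every member}
\]
needs a budget of $\Omega(dH\log K)$ switches, $\Omega(dH\log K\log\log K)$ adaptive batches, or $\Omega(dH\log K(\log\log K)^2)$ fixed batches, according to its constraint.
\end{enumerate}
\end{theorem}

Part (a) follows from Lemma \ref{lem:base} and Theorem \ref{thm:sweep}(b). If the switching budget is at least $K$, we simply use one batch per episode. Part (b) is proved in Appendix \ref{app:ec}. For large $K$, its regret allowance exceeds $\sqrt K$ times any fixed polynomial in $d$, $H$, $\log\mathcal N$ and $\log K$. The two parts therefore match, and the switching bound of \cite{XWY} is optimal as well.

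\paragraph{Where the $K/B$ Term Is Necessary}
The lower bound of order $K/B$ in \cite{WZG} is stated for a protocol in which the environment chooses each initial state. Part (a) shows that such a bound cannot hold when the initial state is fixed.

The term does remain necessary in the zero-sum games of \cite{XWY}, where the opponent can change its policy within a batch. The reason is the same as for adversarial contexts \cite{Han,RYZ}. Consider a $2\times2$ game whose first column always pays $1$, and whose second column pays $1$ in a uniformly random unknown row and $0$ in the other. Its value is $1$, and one switch suffices for expected regret at most $1$.

Let the opponent move from the first column to the second at a uniformly random episode. Let $k_1,\dots,k_B$ be the batch lengths that the learner would use against the first column alone. The part of the current batch from the move onward has expected length at least $\E\sum_bk_b^2/(2K)\ge K/(2B)$. Each of these episodes loses $1/2$ on average. Hence the regret is at least $K/(4B)$, even with adaptive batches.

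\section{Conclusion}

A policy switch is worth about $L$ adaptive batches or $L^2/2$ fixed batches, where $L$ is the height of the ladder needed for the target regret. For the EC class, $L$ is of order $\log\log K$, which determines its complexity under all three constraints.

Two limitations remain. First, Theorem \ref{thm:ec}(b) concerns the EC class as a whole. It uses a vector-valued loss and the logarithmic allowance in Definition \ref{def:ec}(i), and particular subclasses can need fewer batches. Second, for $p=1$ and an allowed regret factor $10\le\Gamma\le K$, our bounds on the ladder height are $O(\log K/\log\Gamma)$ and $\Omega(\log K/\log(\Gamma S\log K))$. They agree when $\Gamma\ge S\log K$, but we have not closed the gap for constant $\Gamma$.

\appendix

\section{Related Work}\label{app:related}

\paragraph{RL with Adaptivity Constraints}
The closest work is \cite{XWY}, which builds on \cite{JLM,CLYGJ}. To our knowledge, its fixed-grid bound is the best previously available for the EC class. Zhao, He and Gu \cite{ZHG} sharpen the regret under stronger completeness assumptions, in the rare-switch model. Near-linear lower bounds in $dH$ on switching cost appear in \cite{GXDY,ZHG}. Ruan, Yang and Zhou \cite{RYZ} prove a bound of $\Omega(d\log K/\log(d\log K))$ for linear bandits with adversarial contexts.

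With randomized policies, tabular MDPs need only $O(H+\log\log K)$ batches \cite{ZJZJ}. The number of deployments needed to find a good policy is studied in \cite{Huang,JPR}. Qiao and Wu \cite{QW} study online learning on a grid that is imposed on the learner.

\paragraph{Batched Bandits}
The ladders \eqref{eq:ladder} and the exponents $\alpha_p$ come from batched bandits \cite{CDS,PRCS,GHRZ}. There the ladder is climbed once, and fixed and adaptive grids have the same exponents \cite{GHRZ}. This corresponds to $S=1$ in Theorem \ref{thm:exact}. Ruan, Yang and Zhou \cite{RYZ} note that the two grids also give the same bounds in their linear bandit settings. Simchi-Levi and Xu \cite{SX} found a stepwise dependence of regret on the number of arm switches.

\paragraph{Reductions and Lower-Bound Techniques}
Feeding stored observations to a base learner is standard for delayed feedback \cite{JGS}, and discarding trajectories after a switch is used for concurrent RL in \cite{BXJW}. The adaptive half of Theorem \ref{thm:sweep} extends the doubling argument that \cite{XWY} apply to their own algorithm. Our lock reveals one symbol at a time, as in lower bounds for parallel optimization \cite{Nem}. The events $E_j$ in Appendix \ref{app:stage} adapt the adaptive-grid argument of \cite{GHRZ}.

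The new ingredients are the repeated sweeps with a filler policy, and the lower bound showing that a fixed grid must pay for the remaining switches at every time scale.

\section{Proof of the Upper Bounds}

In each conversion, whether a trajectory will be fed to $\A$ is determined before that trajectory is drawn. The fed trajectories therefore form an initial segment of a run of $\A$ with the correct law. Complete this segment to $K$ episodes using fictitious draws, and call the result the \emph{virtual run}. Epochs and $R_p^{\A}$ refer to this run.

Suppose that $I_1,\dots,I_r$ are disjoint sets of virtual episodes, and that the policy on $I_t$ is constant with gap $\delta_t$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_{t=1}^r|I_t|^{1/p}\delta_t\le r^{1-1/p}R_p^{\A}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:sweep}}\label{app:sweep}

For $j<L$ we have $m_j<K/S$, and so $\lambda m_j^{1/p}\ge2m_j\ge2$. Hence
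\begin{equation}\label{eq:growth}
2m_j\le m_{j+1}\le\tfrac32\lambda m_j^{1/p}.
\end{equation}

\paragraph{Proof of Regret}
Put $U=\lambda S^{1-1/p}R_p^{\A}$. We bound three kinds of episodes separately.

\emph{Fed episodes} cost at most $R_1^{\A}\le K^{1-1/p}R_p^{\A}\le U/2$.

\emph{Discarded episodes} occur in at most $S$ batches, each of which ends a different epoch. If such a batch is on rung $j$, its epoch has length at least $m_{j-1}$. Indeed, the previous rung was fed in full if $j\ge2$, and $m_0=1$. By \eqref{eq:growth} and \eqref{eq:holder}, these episodes cost at most $3U/2$.

\emph{Filler episodes} occur only in broken sweeps. Condition on the virtual run. It determines which sweeps are broken, and it is independent of the randomness used to select fillers. At most $S$ sweeps are broken in total, so a finished phase $q-1$ has $r\ge S$ complete sweeps. Each of them feeds at least $m_{q-1}$ episodes of a single policy. By \eqref{eq:holder}, the conditional mean gap of the filler in phase $q$ is at most
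\[
(r\,m_{q-1})^{-1/p}R_p^{\A}\le(S\,m_{q-1})^{-1/p}R_p^{\A}.
\]
By \eqref{eq:growth}, a sweep of height $q$ has at most $2m_q\le3\lambda m_{q-1}^{1/p}$ episodes. So each broken sweep has conditional expected filler regret at most $3\lambda S^{-1/p}R_p^{\A}$. Summing over at most $S$ broken sweeps gives $3U$.

Adding the three bounds gives $\E R\le5\,\E U$.

\paragraph{Proof of Batch Count}
The grid has $\sum_{q\le L}2Sq=SL(L+1)$ batches. Their total length is at least $2Sm_L\ge K$, so they cover all episodes.

With adaptive batches, run each epoch on batches of lengths $m_1,\dots,m_L,m_L,m_L,\dots$, and restart after each switch. There are no filler episodes, and the other two regret bounds are unchanged. Every batch after the $L$-th of an epoch follows a fully fed batch of length $m_L$. There are at most $K/m_L\le S$ such batches, so the total is at most $(S+1)L+S\le3SL$.

In case (a), $m_j=2^j$. In case (b), $m_j\ge\lambda^{2-2^{1-j}}=(4K/S)\lambda^{-2^{1-j}}$. This is at least $K/S$ once $2^j\ge\log_2\lambda$, and $\lambda\le K$. The stated bounds on $L$ follow. \qed

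\subsection{Proof of Theorem \ref{thm:exact}(a)}\label{app:exact}

Use \eqref{eq:ladder} with $\lambda=K^{\alpha_p(L)}$. The ladder is nondecreasing, $m_j\le2\lambda m_{j-1}^{1/p}$, and $m_L\ge K$.

Once $\A$ has made $S$ switches, we play and feed its final policy in all later batches. These episodes cost at most $R_1^{\A}\le K^{1-1/p}R_p^{\A}\le\lambda R_p^{\A}$.

Call a batch \emph{covered} if, for some $j\ge1$, its length is at most $m_j$ and its policy belongs to an epoch of length at least $m_{j-1}$. By \eqref{eq:holder} with $r=1$, a covered batch costs at most $2\lambda R_p^{\A}$. It therefore suffices to build schedules in which all the other batches are covered.

\paragraph{Adaptive Batches}
Run each of the first $S$ epochs on batches of lengths $m_1,m_2,\dots$. All these batches are covered. A batch on rung $L$ exhausts the remaining episodes, and the final policy needs only one batch. So there are at most $S(L-1)+1$ batches.

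\paragraph{Fixed Grid}
For $q<L$, phase $q$ has an \emph{opening batch} of length $m_q$, followed by $S-1$ sweeps of height $q$. Phase $L$ has only an opening batch, of length $m_L$. The number of batches is
\[
1+\sum_{q=1}^{L-1}\big(1+(S-1)q\big)=B_{\fix}(S,L).
\]
We maintain the following invariant: at the start of phase $q$, either $\A$ has made $S$ switches, or its current epoch has length at least $m_{q-1}$. This holds for $q=1$.

In the second case, call the current policy the \emph{anchor}. Play and feed it in the opening batch. Then run the sweeps as in Algorithm \ref{alg}, with the anchor as filler. As soon as the opening batch or a whole sweep has been fed without a switch, stop feeding and play the anchor for the rest of the phase.

Batches that play the anchor are covered by the invariant. Any other batch of a sweep is covered by the preceding rung, or by $m_0=1$. If feeding stops, the current epoch has length at least $m_q$. Otherwise the opening batch and all $S-1$ sweeps each contain a switch, so $\A$ has made $S$ switches. In both cases the invariant holds for phase $q+1$. \qed

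\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{A Lock with Weak Hints}\label{app:lock}

Fix $p$, $S$ and $L$, and set
\[
\varepsilon=\frac1{6SL},\qquad W=\frac K\varepsilon,\qquad D=\lceil16\log(SW)\rceil.
\]
Choose codewords $c_{i,w}\in\{\pm1\}^D$, for $i\in[S]$ and $w\in[W]$, with all pairwise inner products at most $D/2$. They exist by a union bound, since a random pair violates this condition with probability at most $e^{-D/8}\le(SW)^{-2}$.

For $0\le\Delta\le1/4$, let $Q_i(w,\Delta)$ be the law of an independent pair $(y,z)$. The \emph{return} $y$ is Bernoulli with mean $1/2-\Delta$. The \emph{hint} $z$ depends on $p$:
\begin{itemize}
\item if $p=1$, then $z=w$ with probability $\Delta$, and $z=0$ otherwise;
\item if $p=2$, then $z\in\{\pm1\}^D$ has independent coordinates and mean $\Delta c_{i,w}$.
\end{itemize}
The law $Q^0=Q_i(w,0)$ does not depend on $w$.

A lock has a key $u\in[W]^S$ and gaps $\Delta_1,\dots,\Delta_S$. The \emph{stage} of a guess $x\in\{0,\dots,W\}^S$ is the first $i$ with $x_i\ne u_i$, or $S+1$ if $x=u$. A guess of stage $i\le S$ produces a draw from $Q_i(u_i,\Delta_i)$. The guess $x=u$ returns $1/2$. Thus a guess of stage $i\le S$ has gap $\Delta_i$.

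\paragraph{The Lock as an MDP}
Suppose $S=(H-1)s$, and split keys and guesses into $H-1$ blocks of length $s$. The initial state is $\op$. In state $\op$ at step $h<H$, the action is block $h$ of the guess. If it equals block $h$ of the key, the next state is $\op$. Otherwise, let $i\in[S]$ be the position of its first mistake. The next state is then an absorbing state $(y,z)\sim Q_i(u_i,\Delta_i)$. The only reward is paid at step $H$. It is $1/2$ in state $\op$ and $y$ in state $(y,z)$.

The open path is deterministic, and actions off this path have no effect. So every policy is equivalent to a random guess. The expected regret equals the expected sum of the gaps of the realized guesses. In the lower bounds we also reveal the stage of each guess with its outcome, which can only help the learner.

\paragraph{The Hard Family}
Let $\sigma=3$ if $p=1$, and $\sigma=D+4$ if $p=2$. Take real numbers $\lambda$ and $n_0,\dots,n_L$ with
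\begin{equation}\label{eq:n}
n_{j+1}=\lambda n_j^{1/p},\qquad1\le n_0\le n_1\le\dots\le n_L\le K.
\end{equation}
Define
\begin{equation}\label{eq:rho}
\gamma_j=\Big(\frac{\varepsilon^2}{\sigma n_j}\Big)^{1/p},\qquad
\rho=\lambda\varepsilon\Big(\frac{\varepsilon^2}{\sigma}\Big)^{1/p},\qquad\text{so that}\quad n_{j+1}\gamma_j=\frac\rho\varepsilon.
\end{equation}
The family $\mathcal M$ consists of all locks with $u\in[W]^S$ and gaps in $\{\gamma_0,\dots,\gamma_{L-1}\}$.

\begin{lemma}\label{lem:tv}
If $\Delta\le\gamma_j$, then the $\lfloor n_j\rfloor$-fold products of $Q_i(w,\Delta)$ and $Q^0$ are within $\varepsilon$ in total variation.
\end{lemma}

For $J\in[L]$, let $\PP_J$ be the law of the interaction when $u$ is uniform and all gaps equal $\gamma_{J-1}$. Let $\tau_i$ be the first batch containing a guess of stage at least $i$, or $\infty$ if there is none. Thus $\tau_1=1$. Let $A_i$ be the event that $\tau_{i+1}<\infty$ and at most $n_{J-1}$ guesses of stage $i$ precede batch $\tau_{i+1}$.

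\begin{lemma}\label{lem:stage}
Suppose that a batched learner has $\E R\le\rho$ on every member of $\mathcal M$. Then, for all $i\in[S]$ and $J\in[L]$,
\[
\PP_J(A_i)\le2\varepsilon,\qquad\PP_J(\tau_{i+1}<\tau_i+J)\le3\varepsilon J.
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}. They yield the common core of our lower bounds.

\begin{proposition}\label{prop:lock}
A learner has $\E R>\rho$ on some member of $\mathcal M$ if it uses fewer than $S$ switches, fewer than $B_{\ad}(S,L+1)$ adaptive batches, or fewer than $B_{\fix}(S,L+1)$ fixed batches.
\end{proposition}

\begin{proof}
Suppose that $\E R\le\rho$ on every member. The same bound then holds under each $\PP_J$.

\emph{Adaptive batches.} By Lemma \ref{lem:stage}, $\tau_{S+1}\ge SL+1$ with $\PP_L$-probability at least $1-3\varepsilon SL=1/2$. If there are at most $SL$ batches, then on this event all $K$ guesses have gap $\gamma_{L-1}$. The expected regret is therefore at least $n_L\gamma_{L-1}/2=\rho/(2\varepsilon)>\rho$, a contradiction.

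\emph{Fixed grid.} Put $b_q=B_{\fix}(S,q+1)-1$. Then $b_0=0$ and $b_q=b_{q-1}+1+(S-1)q$. Let $t_q$ be the number of episodes in the first $b_q$ batches, with $t_q=K$ if the grid has fewer batches. We show by induction that $t_q<n_q$ for $q\le L$. This is clear for $q=0$.

Assume that $t_{q-1}<n_{q-1}$, and work under $\PP_q$. Fewer than $n_{q-1}$ guesses precede batch $b_{q-1}+1$. Hence $\tau_2\ge b_{q-1}+2$ unless $A_1$ occurs. Now apply the second bound of Lemma \ref{lem:stage} to $i=2,\dots,S$. With probability at least $1-2\varepsilon-3\varepsilon q(S-1)\ge1/2$,
\[
\tau_{S+1}\ge b_{q-1}+2+(S-1)q=b_q+1.
\]
On this event, the first $t_q$ guesses all have gap $\gamma_{q-1}$. So $t_q\gamma_{q-1}/2\le\rho$, and \eqref{eq:rho} gives $t_q\le2\varepsilon n_q<n_q$. This completes the induction. In particular $t_L<K$, so the grid has more than $b_L$ batches.

\emph{Switches.} Work under $\PP_1$. At the start of each epoch, draw a list of $K$ independent guesses from the policy of that epoch, and use them in order. Let $\tau_i$ now count epochs. Before the first guess of stage at least $i$, no observation depends on $u_i$. Hence $\tau_i$ and the list of epoch $\tau_i$ are jointly independent of $u_i$. It follows that
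\[
\PP_1(\tau_{i+1}=\tau_i<\infty)\le K/W=\varepsilon.
\]
So $\tau_{S+1}\ge S+1$ with probability at least $1-S\varepsilon\ge1/2$. A learner with fewer than $S$ switches has at most $S$ epochs. Its expected regret is then at least $K\gamma_0/2\ge n_1\gamma_0/2>\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}(b)}

Take $H=2$, $n_0=1$ and $\lambda=K^{\alpha_p(L)}$. Then $n_L=K$ and \eqref{eq:n} holds. Since $S,L\le K$, we have $D=O(\log K)$. Proposition \ref{prop:lock} and \eqref{eq:rho} give the stated lower bound.

It remains to construct the $S$-switch learner. Having decoded $i-1$ symbols, it guesses those symbols followed by zeros until it decodes the next one. After decoding all $S$ symbols it keeps its final guess.

For $p=1$, it waits for a nonzero hint. This takes $1/\Delta_i$ episodes in expectation, so $\E R_1^{\A}\le S$.

For $p=2$, let $\bar z_t$ be the mean of the first $t$ hints at stage $i$. Give each symbol $w$ the score $\langle c_{i,w},\bar z_t\rangle/D$. The learner accepts the symbol with the highest score as soon as that score exceeds $5/\sqrt t$.

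The mean score is $\Delta_i$ for $w=u_i$, and at most $\Delta_i/2$ for every other symbol. By Hoeffding's inequality, all scores, for all $i$, $w$ and $t\le K$, are within $1/\sqrt t$ of their means, except with probability at most $2SWKe^{-D/2}\le1/K$. On this event, acceptance implies $\Delta_i>4/\sqrt t$, so the accepted symbol is correct. Moreover, acceptance occurs by the time $\Delta_i>6/\sqrt t$. Each stage thus contributes at most $37$ to $(R_2^{\A})^2$. Hence $\E[(R_2^{\A})^2]\le37S+1$, and $\E R_2^{\A}\le7\sqrt S$. \qed

\subsection{Proof of Theorem \ref{thm:ec}(b)}\label{app:ec}

Use the family $\mathcal M$ with $p=2$ and
\[
s=\Big\lfloor\frac{d\log K}4\Big\rfloor,\quad S=(H-1)s,\quad
L=\Big\lfloor\frac{\log_2\log K}4\Big\rfloor,\quad
n_0=\sqrt K,\quad\lambda=K^{1/2+2^{-L-2}}.
\]

\begin{lemma}\label{lem:member}
Let $\cF=\cG=\mathcal M$. This class is a product over steps. There is a loss for which every member is an EC class with parameter $d$, $\kappa=1$ and $C_\ell=2$. Moreover, $\log\mathcal N=O(dH\log^2K)$.
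\end{lemma}

The proof is in Appendix \ref{app:member}. We next check \eqref{eq:n}. The sequence $(n_j)$ is nondecreasing because $n_1\ge n_0$. Also,
\[
\log_Kn_L=(2-2^{1-L})\big(\tfrac12+2^{-L-2}\big)+2^{-L-1}\le1.
\]
Since $2^{-L}\ge(\log K)^{-1/4}$ and $d,H\le e^{\sqrt{\log K}}$, we have, for large $K$,
\[
\rho=\frac{\lambda\varepsilon^2}{\sqrt{D+4}}
\ge\sqrt K\exp\Big(\tfrac14(\log K)^{3/4}-O\big(\sqrt{\log K}\big)\Big)
\ge\sqrt K\,e^{(\log K)^{2/3}}.
\]
By Proposition \ref{prop:lock}, the learner needs at least $S$ switches, $SL$ adaptive batches, or $(S-1)L^2/2$ fixed batches. Finally, $S=\Theta(dH\log K)$ and $L=\Theta(\log\log K)$. \qed

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:base}}\label{app:base}

We follow \cite{XWY}. Fix $h$. Let $f^t$ be the hypothesis used in episode $t$, and abbreviate $\ell_t(f,g)=\ell_{h,f^t}(\zeta_h^t,\eta_h^t,f,g)$. Define
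\[
\widehat\cE_h^k(f)=\sum_{t\le k}\|\ell_t(f,f)\|^2-\inf_{g\in\cG}\sum_{t\le k}\|\ell_t(f,g)\|^2,\qquad
\cE_h^k(f)=\sum_{t\le k}e_h(f;f^t,\eta_h^t)^2.
\]
The algorithm starts with a maximizer of $V_f$. It keeps its hypothesis until $\widehat\cE_h^k(f^k)\ge5\beta$ for some $h$. It then maximizes $V_f$ subject to $\widehat\cE_h^k(f)\le\beta_K$ for all $h$, keeping the old hypothesis if this set is empty. Here and in the rest of this proof, $\beta=\beta_K$.

\paragraph{Concentration}
Fix $(f,g)$. Let $v_t$ be the conditional mean of $\ell_t(f,g)$ given $\eta_h^t$ and the past, and let $\xi_t=\ell_t(f,g)-v_t$. Decomposability gives $\xi_t=\ell_t(f,\cT f)$. Hence $\|\xi_t\|\le C_\ell$ and
\[
X_t(f,g):=\|\ell_t(f,g)\|^2-\|\ell_t(f,\cT f)\|^2=\|v_t\|^2+2\langle v_t,\xi_t\rangle.
\]
By Hoeffding's lemma, $\exp\big(\sum_{t\le k}(2\theta\langle v_t,\xi_t\rangle-2\theta^2C_\ell^2\|v_t\|^2)\big)$ is a supermartingale. Take $\theta=\pm1/(8C_\ell^2)$, apply Ville's inequality, and take a union bound over $h$ and the cover. Passing from the cover to all pairs changes each sum by $O(C_\ell)$. Thus, with probability at least $1-1/K$, for all $h,k,f,g$,
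\[
\Big|\sum_{t\le k}X_t(f,g)-\sum_{t\le k}\|v_t\|^2\Big|\le\frac14\sum_{t\le k}\|v_t\|^2+\frac\beta2.
\]
On this event $\inf_g\sum_{t\le k}X_t(f,g)\in[-\beta/2,0]$, and therefore
\begin{equation}\label{eq:sandwich}
\tfrac34\cE_h^k(f)-\tfrac12\beta\le\widehat\cE_h^k(f)\le\tfrac54\cE_h^k(f)+\beta.
\end{equation}

\paragraph{Switching Cost}
Assume \eqref{eq:sandwich}. Since $\cT f^*=f^*$, we have $\cE_h^k(f^*)=0$. So $f^*$ is always feasible, and $V_{f^k}\ge V^*$. The algorithm ensures $\widehat\cE_h^{k-1}(f^k)\le5\beta$, which gives $\cE_h^{k-1}(f^k)\le8\beta$. By the eluder condition,
\begin{equation}\label{eq:budget}
\sum_{h=1}^H\sum_{k=1}^Ke_h(f^k;f^k,\eta_h^k)^2\le8dH\beta\log(2K).
\end{equation}
By \eqref{eq:sandwich}, a hypothesis has $\cE_h\le2\beta$ for all $h$ when it is selected. It has $\cE_h\ge16\beta/5$ for some $h$ when it is replaced. Its own episodes therefore contribute more than $\beta$ to \eqref{eq:budget}. So there are at most $8dH\log(2K)$ replacements.

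\paragraph{Squared Gaps}
On the event \eqref{eq:sandwich}, $\Delta(\pi^k)\le V_{f^k}-V^{\pi^k}$. The complementary event contributes at most $1$ to $\E[R_2^2]$. Dominance, the Cauchy--Schwarz inequality and the tower rule give
\[
\E[R_2^2]\le1+\kappa^2H\,\E\sum_{h,k}e_h(f^k;f^k,\eta_h^k)^2
\le1+\kappa^2H^2\big(8d\beta\log(2K)+C_\ell^2\big).
\]
Finally, freeze the policy after $\lceil8dH\log(2K)\rceil$ switches. This changes the run with probability at most $1/K$, and so adds at most $1$ to this bound. Jensen's inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:tv}}

Let $\mathsf h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is subadditive over products, is at most $\chi^2(P\|Q)$, and is at least the squared total variation distance.

The return contributes at most $4\Delta^2$ to $\mathsf h^2(Q_i(w,\Delta),Q^0)$. For $p=1$, the hint contributes $\Delta+(1-\sqrt{1-\Delta})^2\le\Delta+\Delta^2$. For $p=2$, each of its $D$ coordinates contributes at most $\Delta^2$. Since $\Delta\le1/4$, the total is at most $\sigma\Delta^p$ in both cases. The distance between the products is therefore at most $(n_j\sigma\gamma_j^p)^{1/2}=\varepsilon$. \qed

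\subsection{Proof of Lemma \ref{lem:stage}}\label{app:stage}

Represent the learner's randomness by a seed. Given the key, draw for each stage $i$ an independent stack of i.i.d.\ outcomes from $Q_i(u_i,\Delta_i)$. The $t$-th guess of stage $i$ receives the $t$-th entry of that stack. The guesses in a batch are chosen before any of its outcomes are seen. In particular, all guesses up to and including batch $\tau_{i+1}$ are chosen without reading the stacks of stages above $i$.

\paragraph{A Symbol Cannot Be Read from Few Hints}
The event $A_i$ is determined by the seed, the key, the stacks of stages below $i$, and the first $\lfloor n_{J-1}\rfloor$ entries of stack $i$. Indeed, if a further entry is read before batch $\tau_{i+1}$, then $A_i$ fails. By Lemma \ref{lem:tv}, replacing stack $i$ with draws from $Q^0$ changes the probability of $A_i$ by at most $\varepsilon$.

After this replacement, consider an auxiliary run in which every guess that agrees with $u_1,\dots,u_{i-1}$ is answered as a guess of stage $i$. This run is independent of $u_i$. It agrees with the actual run up to and including the choice of guesses in batch $\tau_{i+1}$. So $A_i$ requires one of its $K$ guesses to satisfy $x_i=u_i$, which has probability at most $K/W=\varepsilon$. Hence $\PP_J(A_i)\le2\varepsilon$.

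\paragraph{A Rung Cannot Be Skipped}
On $\{\tau_i<\infty\}$, let $N_j$ count the guesses of stage $i$ in batches $\tau_i,\dots,\tau_i+j-1$. Thus $N_0=0$. For $0\le j\le J-2$, define
\[
E_j=\{\tau_i<\infty,\ \ \tau_{i+1}>\tau_i+j,\ \ N_j\le n_j,\ \ N_{j+1}>n_{j+1}\}.
\]
The length and the guesses of batch $\tau_i+j$ are chosen after reading $N_j$ entries of stack $i$. So $E_j$ is determined by the seed, the key, the stacks of stages below $i$, and the first $\lfloor n_j\rfloor$ entries of stack $i$.

Change $\Delta_i$ from $\gamma_{J-1}$ to $\gamma_j$, keeping the key uniform and the other gaps fixed. Both values are at most $\gamma_j$. Two applications of Lemma \ref{lem:tv} show that the probability of $E_j$ changes by at most $2\varepsilon$.

The changed locks still belong to $\mathcal M$, so the expected regret is at most $\rho$. On $E_j$, the realized gaps now sum to more than $n_{j+1}\gamma_j=\rho/\varepsilon$. By Markov's inequality, $E_j$ has probability at most $\varepsilon$ after the change. Hence $\PP_J(E_j)\le3\varepsilon$.

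\paragraph{Combining the Bounds}
Suppose that $\tau_{i+1}=\tau_i+t<\infty$ with $0\le t\le J-1$, and that $A_i$ fails. Then $N_t>n_{J-1}\ge n_t$, whereas $N_0\le n_0$. So $E_j$ occurs for some $j<t$. Therefore
\[
\PP_J(\tau_{i+1}<\tau_i+J)\le2\varepsilon+3\varepsilon(J-1)\le3\varepsilon J.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:member}}\label{app:member}

The transition at step $h<H$ is determined by block $h$ of the key and of the gaps, and these blocks vary independently. Step $H$ is the same in every lock. Hence $\mathcal M$ is a product over steps. Since $|\mathcal M|\le(WL)^S$, we have $\log\mathcal N=O(S\log K)=O(dH\log^2K)$.

For a hypothesis $f$, let $a_h^f$ be block $h$ of its key. Its policy $\pi_f$ plays these blocks, and $V_f=1/2$. Let $f^*$ be the true lock, with key $u$ and gaps $\Delta_i$.

Define $\psi(\op)=0$ and $\psi(y,z)=z/\sqrt D$. Let $\phi_{h,g}(a)$ be the mean of $\psi(s_{h+1})$ in the model $g$, given $(s_h,a_h)=(\op,a)$. For $h<H$, put
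\[
\ell_{h,f'}(\zeta,\eta,f,g)=\mathbf 1\{\eta=(\op,a_h^{f'})\}\,\big(\phi_{h,g}(a_h^{f'})-\psi(\zeta)\big).
\]
The loss at step $H$ is zero. All these losses have norm at most $2$.

\paragraph{1. Decomposability}
Subtracting the conditional mean replaces $\phi_{h,g}$ by $\phi_{h,f^*}$. So condition (iii) holds with $\cT f=f^*$.

\paragraph{2. Dominance}
If $f$ has the true key, then $V_f=V^{\pi_f}$. Otherwise, suppose that its first mistake is at position $i$, in block $h$. The policy $\pi_f$ reaches $\eta_h=(\op,a_h^f)$ with probability one. There $\phi_{h,f}(a_h^f)=0$ and $\phi_{h,f^*}(a_h^f)=\Delta_ic_{i,u_i}/\sqrt D$. Hence $e_h(f;f,\eta_h)=\Delta_i=V_f-V^{\pi_f}$, and (ii) holds with $\kappa=1$.

\paragraph{3. Eluder Condition}
Fix $h<H$, $\beta\ge4$, and a sequence $(f^t,\eta^t)_{t\le k}$ satisfying the hypothesis of (i). Write $a^t=a_h^{f^t}$. Say that $t$ has \emph{type $i$} if $\eta^t=(\op,a^t)$ and the first mistake of $a^t$ is at position $i$. There are $s$ possible types. The error $e_h(f^t;f^t,\eta^t)$ equals $\Delta_i$ if $t$ has type $i$, and is zero if $t$ has no type.

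Suppose that $t<t'$ both have type $i$. The vector $\phi_{h,f^{t'}}(a^t)$ is either zero or a positive multiple of a codeword $c_{i',w}$, where $w$ is symbol $i'$ of the key of $f^{t'}$. We have $(i',w)\ne(i,u_i)$, because that key is wrong at position $i$. Distinct codewords make an angle of at least $60^\circ$. Therefore
\[
e_h(f^{t'};f^t,\eta^t)^2=\big\|\phi_{h,f^{t'}}(a^t)-\Delta_ic_{i,u_i}/\sqrt D\big\|^2\ge\tfrac34\Delta_i^2.
\]
Suppose that $r_i\ge1$ indices have type $i$. The hypothesis of (i), applied at the last of them, gives $\frac34(r_i-1)\Delta_i^2\le\beta$. Hence $r_i\Delta_i^2\le2\beta$. Also, $\Delta_i^2\le\gamma_0^2\le K^{-1/2}$. Summing over types gives
\[
\sum_{t\le k}e_h(f^t;f^t,\eta^t)^2\le\min\{2s\beta,\ k/\sqrt K\}.
\]
If $k\ge\sqrt K$, the first term is at most $\frac12d\beta\log K\le d\beta\log k$. If $k<\sqrt K$, the second term is at most $1\le d\beta\log2$. This proves (i). \qed

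\end{document}
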